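# Certifying a Given Trajectory Against Jointly Gaussian Polyhedra: The Exact Price of Many Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to certify, from $m$ samples of a polyhedral obstacle, that a given state collides with it with probability at most $\alpha$. The face coefficients are jointly Gaussian with unknown moments. The usual certificate accepts if some face has a large sample margin, so it appears to need a correction for the number of faces. We show that it needs none at confidence $1-\beta$ if and only if $\beta\ge\beta_*$, where $\beta_*$ is an explicit noncentral Student probability. In this range the scalar normal tolerance factor is valid in every dimension. It is also minimax optimal among all certificates at accepting states that have a safe face. Conversely, as the number of faces grows, no certificate can keep the sum of its two error probabilities below $\beta_*$. For small $\alpha$, the transition occurs at $m\sim2\ln(1/\alpha)$. The upper bound follows from a new Gaussian isoperimetric inequality. We also give a planar example showing that the guarantee stated by Lefkopoulos and Kamgarpour fails for trajectories optimized on the same samples.

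**Keywords:** chance constraints; obstacle avoidance; minimax lower bounds; Gaussian isoperimetry.

## 1 Introduction

An autonomous vehicle often knows an obstacle only through samples, obtained from sensors or from a motion predictor. Before following a trajectory, it must decide from these samples whether a collision is sufficiently unlikely. For a polyhedral obstacle, the usual approach is to look for one face that separates the vehicle from the obstacle with a good margin. This search favors faces whose estimates happen to be optimistic. We determine how much it costs.

For known distributions there is no such selection effect. Blackmore et al. [2] reduce obstacle avoidance to a disjunction of Gaussian chance constraints. Axelrod et al. [3] certify given trajectories against polytopes with Gaussian faces of known moments.

Lefkopoulos and Kamgarpour [1] consider Gaussian faces with *unknown* moments. They tighten each face constraint using Hotelling and chi-squared quantiles. For a horizon $N$ and $N_o$ obstacles, they state a confidence of $1-2\beta NN_o$, which does not involve the number of faces. Later work on Gaussian mixtures uses the same form of guarantee [4, Remark 3]. The argument in [1] counts only the active faces, although the samples determine which faces are active. The standard correction is a union bound over faces, whose margin diverges with their number. Critical values for the maximum of many Student statistics likewise grow, in the worst case, with the number of statistics [5]. Distribution-free validation [6] has no such dependence, but needs about $\ln(1/\beta)/\alpha$ samples at risk level $\alpha$.

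We assume that the faces of each obstacle are jointly Gaussian and are sampled together. Our contributions are the following.

1. For a state chosen independently of the samples, we find the exact worst-case error of every margin, over all numbers of faces (Corollary 1). Up to the margin $(m-1)/\sqrt m$, a single face is the worst case. Larger margins bring no improvement.
2. We prove that the resulting error floor $\beta_*$ applies to *all* certificates (Theorem 3). Above the floor, we find the exact minimax rejection probability, which does not depend on the number of faces (Theorem 4).
3. We derive face-independent guarantees for planning over candidate lists and, for deterministic normals, over bounded regions (Theorem 5). We show that the optimized trajectory of [1] can be unsafe with probability arbitrarily close to one (Proposition 1).

Our main tool is Theorem 1. Among convex sets of given Gaussian measure, a half-space is the least likely to be hit by the Gaussian image of a convex subset of the unit ball. The closest results that we know are the noise stability theorem of Borell [7] and its extension by Neeman [8]. These allow nonconvex targets, but concern unit vectors with nonnegative inner products, a condition that our application violates. Gordon's comparison theorem and its convex version [9,10] estimate such hitting probabilities through an auxiliary problem, without identifying the extremal set. A spherical relative is the inequality between quermassintegrals and volume of Chen and Sun [11, Proposition 3.3].

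The proof uses the heat-flow method of Borell [12] and Mossel and Neeman [13], together with Ehrhard's inequality [14]. The new step is to run the flow through a convex minimization, which gives identity (8). Our lower bound uses the truncated second-moment method of sparse detection [15].

Section 2 formulates the problem. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats planning, and Section 6 concludes.

### Notation

The standard normal distribution function is $\Psi$, standard Gaussian measure is $\gamma$, and $\mathbf 1$ is the all-ones vector. Norms are Euclidean for vectors and spectral for matrices. Vector inequalities are componentwise. For $y\in\mathbb R^m$, we write
$$\bar y=\mathbf 1^\top y/m,\qquad s(y)=\|y-\bar y\mathbf 1\|/\sqrt{m-1}.$$
For a state $x$, we write $\tilde x=[x^\top,1]^\top$.

## 2 Problem Statement

As in [1], a trajectory $\mathbf x=(x_1,\dots,x_N)$ in $\mathbb R^{n_x}$ is generated by $x_{t+1}=A_tx_t+B_tu_t$ with inputs in a convex set. At time $t$, obstacle $j\in\{1,\dots,N_o\}$ occupies
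$$\mathcal O^t_j=\{x:\ (d^t_{ij})^\top\tilde x\le0\text{ for }i=1,\dots,F_j\}.$$
Each $d^t_{ij}$ consists of a normal and an offset. A trajectory is *safe* if
$$\Pr\big(x_t\notin\mathcal O^t_j\text{ for all }t,j\big)\ge1-\epsilon. \tag{1}$$
We use the risk allocation of [1] and set
$$\alpha=\frac{\epsilon}{NN_o}\in(0,\tfrac12),\qquad z=\Psi^{-1}(1-\alpha).$$
By Boole's inequality, (1) holds if $\Pr(x_t\in\mathcal O_j^t)\le\alpha$ for all $t,j$. The following assumption is in force throughout.

**Assumption 1.** For each $(t,j)$, the stacked vector $(d^t_{1j},\dots,d^t_{F_jj})$ is Gaussian, with unknown mean and unknown, possibly singular, covariance. We observe $m\ge2$ i.i.d. copies of it.

The dependence between different pairs $(t,j)$ is arbitrary. Assumption 1 is stronger than the marginal normality assumed in [1], and Remark 1 shows why it is needed. Joint normality holds whenever the coefficients are affine in a Gaussian obstacle state, as in [1, Section 4].

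### 2.1 Certificates

Fix $(t,j)$ and a state $x$ that does not depend on the samples, and drop the indices $t,j$. The *clearances* $Y_i=d_i^\top\tilde x$ have a Gaussian law $P$ on $\mathbb R^F$. The collision probability is
$$p(P)=\Pr(Y\le0).$$
Let $y_i\in\mathbb R^m$ collect the samples of $Y_i$.

Every Gaussian law on $\mathbb R^F$ occurs in this way: take $x=0$, fixed normals and offsets $Y_i$. In that case $y_1,\dots,y_F$ contain all the information in the samples. Lower bounds for clearances are therefore lower bounds for obstacles, even in the plane.

A *certificate* is a measurable function $\phi(y_1,\dots,y_F)\in[0,1]$, the probability of accepting $x$. For $\alpha'\in(0,\alpha)$, put $z'=\Psi^{-1}(1-\alpha')$ and define two classes of Gaussian laws:
$$\mathcal U_F=\{P:p(P)>\alpha\},\qquad \mathcal S_F=\{P:\min_i\Pr(Y_i\le0)\le\alpha'\}.$$
The first class must be rejected. The second consists of the instances that the disjunctive constraint with *known* moments accepts at the stricter level $\alpha'$. The worst-case probabilities of false acceptance and false rejection are
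$$\mathrm{FA}_F(\phi)=\sup_{P\in\mathcal U_F}\mathbb E_P\phi,\qquad \mathrm{FR}_F(\phi)=\sup_{P\in\mathcal S_F}\mathbb E_P(1-\phi).$$

### 2.2 The face test

For a margin $\kappa\ge0$, the *face test* $\phi_\kappa$ accepts if $\bar y_i>\kappa s(y_i)$ for some $i$. In terms of the sample moments of $d_i$, this reads
$$\bigvee_{i=1}^F\quad \hat\mu_i^\top\tilde x>\kappa\,\|\hat\Sigma_i^{1/2}\tilde x\|. \tag{2}$$
The acceptance probability of a single face with mean-to-deviation ratio $\zeta$ is
$$Q(\kappa,\zeta)=\Pr\big(\bar y>\kappa s(y)\big),\qquad y\sim\mathcal N(\zeta\mathbf 1,I_m).$$
This is the probability that a Student variable with $m-1$ degrees of freedom and noncentrality $\sqrt m\,\zeta$ exceeds $\sqrt m\,\kappa$. It is continuous, strictly increasing in $\zeta$ and strictly decreasing in $\kappa$.

For $\beta\in(0,\frac12)$, the classical one-sided tolerance factor $\kappa_\beta>0$ is defined by $Q(\kappa_\beta,z)=\beta$. Treating the faces separately gives
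$$\mathrm{FA}_F(\phi_\kappa)\le F\,Q(\kappa,z),\qquad \mathrm{FR}_F(\phi_\kappa)\le1-Q(\kappa,z'). \tag{3}$$
Whether the factor $F$ can be removed will be decided by the constants
$$\kappa_*=\frac{m-1}{\sqrt m},\qquad \beta_*=Q(\kappa_*,z). \tag{4}$$
Note that $\kappa_\beta\le\kappa_*$ if and only if $\beta\ge\beta_*$.

## 3 Face-Independent Guarantee

An example shows that the factor $F$ cannot be removed by proving that the selected face is a good one.

**Example 1.** Let $Y_1,\dots,Y_F$ be independent standard normal variables. Every face is violated with probability $1/2$, so none satisfies its own chance constraint. Nevertheless, $\phi_\kappa$ accepts with probability $1-(1-Q(\kappa,0))^F$, which tends to one. For large $F$ this decision is correct, because $p(P)=2^{-F}$.

The independence that produces optimistic estimates also makes collisions rare. We will show that for $\kappa\le\kappa_*$ the second effect always compensates for the first.

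### 3.1 A Gaussian hitting inequality

Let $K\subset\mathbb R^D$ be closed and convex, with $\gamma(K)=\Psi(-\zeta)$ for some $\zeta\in\mathbb R$. For $\tau\in[0,1)$, $w\in\mathbb R^D$ and $\xi\sim\mathcal N(0,I_D)$, define
$$\psi(\tau,w)=-\Psi^{-1}\big(\Pr(w+\sqrt{1-\tau}\,\xi\in K)\big).$$

**Lemma 1.** *The function $\psi$ is smooth, is convex in $w$, and satisfies $\psi(0,0)=\zeta$ and*
$$2\partial_\tau\psi+\Delta\psi=\psi\,\|\nabla\psi\|^2. \tag{5}$$
*For $w\notin K$, we have $\psi(\tau,w)\ge\operatorname{dist}(w,K)/\sqrt{1-\tau}$.*

**Proof.** The function $u=\Psi(-\psi)$ is smooth, takes values in $(0,1)$ and solves $2\partial_\tau u+\Delta u=0$. The chain rule gives (5).

Ehrhard's inequality [14] states that, for convex sets $K_0,K_1$ and $\lambda\in[0,1]$,
$$\Psi^{-1}\big(\gamma(\lambda K_1+(1-\lambda)K_0)\big)\ge\lambda\Psi^{-1}(\gamma(K_1))+(1-\lambda)\Psi^{-1}(\gamma(K_0)).$$
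Applying it to two translates of $K/\sqrt{1-\tau}$ gives convexity. The last claim holds because $K$ lies in a half-space at distance $\operatorname{dist}(w,K)$ from $w$. ∎

Let $C\in\mathbb R^{m\times k}$ have columns of norm at most one, and fix $\eta>0$. For probability vectors $\lambda\in\mathbb R^k$, put
$$\mathcal E(\lambda)=\eta\sum_l\lambda_l\ln(k\lambda_l)\in[0,\eta\ln k].$$
For $X\in\mathbb R^{D\times m}$ and $g\in\mathbb R^m$, define
$$M(\tau,X,g)=\min_\lambda\big\{\psi(\tau,XC\lambda)-g^\top C\lambda+\mathcal E(\lambda)\big\}.$$
Let $\theta$ be smooth and nondecreasing, with $\theta=0$ on $(-\infty,-\eta]$ and $\theta=1$ on $[0,\infty)$. Set
$$V(\tau,X)=\mathbb E\,\theta(M(\tau,X,g)),\qquad g\sim\mathcal N(0,I_m).$$

**Lemma 2.** *The function $V$ is of class $C^{1,2}$ on $[0,1)\times\mathbb R^{D\times m}$, and $2\partial_\tau V+\Delta_XV\le0$.*

**Proof.** *Step 1: regularity.* The objective defining $M$ is $\eta$-strongly convex on the simplex. At any relative boundary point, its derivative toward the barycenter is $-\infty$. The minimizer $\lambda$ is therefore unique and lies in the relative interior. By the implicit function theorem it is smooth in $(\tau,X,g)$. By strong convexity it is Lipschitz in $g$, with constant $\|C\|/\eta$.

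At the minimizer, write
$$a=C\lambda,\qquad q=\nabla\psi,\qquad H=\nabla^2\psi\succeq0,\qquad R=\frac{\partial a}{\partial g},$$
where $\psi$ and its derivatives are evaluated at $(\tau,Xa)$. Note that $\|a\|\le1$. With $\partial_{ij}=\partial/\partial X_{ij}$, the envelope theorem gives
$$\partial_\tau M=\partial_\tau\psi,\qquad \partial_{ij}M=q_ia_j,\qquad\nabla_gM=-a. \tag{6}$$
Since $M$ is concave in $g$, the matrix $R=-\nabla_g^2M$ is symmetric and positive semidefinite. Its norm is at most $\|C\|^2/\eta$.

Put $W=\partial q/\partial g=HXR$, and let $e_i,e_j$ be coordinate vectors. Equality of the mixed derivatives of $M$, followed by the chain rule, gives
$$\partial_{ij}a=-\nabla_g(q_ia_j)=-a_jW^\top e_i-q_iRe_j,\qquad
\partial_{ij}q=H(a_je_i+X\partial_{ij}a). \tag{7}$$
For $(\tau,X)$ in a compact set, $W$ and all quantities in (6) and (7) are bounded uniformly in $g$. This justifies differentiation under the expectation, as well as the integration by parts in Step 3.

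*Step 2: an identity for the Laplacian.* From (7),
$$\sum_{i,j}q_i\,\partial_{ij}a_j=-q^\top Wa-\|q\|^2\operatorname{tr}R,$$
$$\sum_{i,j}a_j\,\partial_{ij}q_i=\|a\|^2\operatorname{tr}H-\|a\|^2\operatorname{tr}(HXRX^\top H)-q^\top Wa.$$
The sum of the left-hand sides is $\Delta_XM$. Moreover,
$$\operatorname{div}_g(\|q\|^2a)=2q^\top Wa+\|q\|^2\operatorname{tr}R.$$
Adding these three equations yields
$$\Delta_XM+\operatorname{div}_g(\|q\|^2a)=\|a\|^2\big(\operatorname{tr}H-\operatorname{tr}(HXRX^\top H)\big). \tag{8}$$
The right-hand side is at most $\operatorname{tr}H=\Delta\psi$, because $H\succeq0$, $R\succeq0$ and $\|a\|\le1$. Together with (5) and (6), this gives
$$2\partial_\tau M+\Delta_XM\le\psi\|q\|^2-\operatorname{div}_g(\|q\|^2a). \tag{9}$$

*Step 3: integration over $g$.* Let $v=\theta'(M)\|q\|^2a$. By (6),
$$\operatorname{div}_gv=\theta'(M)\operatorname{div}_g(\|q\|^2a)-\theta''(M)\|q\|^2\|a\|^2,$$
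and $\sum_{i,j}(\partial_{ij}M)^2=\|q\|^2\|a\|^2$. Since $\theta'\ge0$, inequality (9) implies
$$(2\partial_\tau+\Delta_X)\,\theta(M)\le\theta'(M)\,\psi\|q\|^2-\operatorname{div}_gv.$$
Gaussian integration by parts gives $\mathbb E\operatorname{div}_gv=\mathbb E\,g^\top v$. Hence
$$2\partial_\tau V+\Delta_XV\le\mathbb E\big[\theta'(M)\|q\|^2(\psi-g^\top a)\big].$$
Finally, $\psi-g^\top a=M-\mathcal E(\lambda)\le M$, and $M\le0$ wherever $\theta'(M)\ne0$. The expectation is therefore nonpositive. ∎

**Theorem 1.** *Let $K\subset\mathbb R^D$ be closed and convex with $\gamma(K)=\Psi(-\zeta)$, $\zeta\in\mathbb R$. Let $\mathcal A$ be a nonempty compact convex subset of the closed unit ball of $\mathbb R^m$. If $G\in\mathbb R^{D\times m}$ and $g\in\mathbb R^m$ have independent standard normal entries, then*
$$\Pr(G\mathcal A\cap K=\emptyset)\le\Pr\Big(\max_{a\in\mathcal A}g^\top a<\zeta\Big). \tag{10}$$
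*Equality holds when $K$ is a half-space.*

**Proof.** Choose a dense sequence $a^{(1)},a^{(2)},\dots$ in $\mathcal A$, and let its first $k$ elements be the columns of $C$. Let $X_\tau$ be a standard Brownian motion in $\mathbb R^{D\times m}$, so that $X_1$ has the law of $G$.

By Lemma 2 and Itô's formula, $V(\tau,X_\tau)$ is a local supermartingale on $[0,1)$. It is bounded, so
$$\mathbb EV(\tau,X_\tau)\le V(0,0).$$
Evaluating the objective at the vertices of the simplex gives $M(0,0,g)\le\zeta-\max_{l\le k}g^\top a^{(l)}+\eta\ln k$. Thus
$$V(0,0)\le\Pr\Big(\max_{l\le k}g^\top a^{(l)}\le\zeta+\eta(1+\ln k)\Big).$$

Suppose that $X_1\mathcal A\cap K=\emptyset$. By compactness and continuity, $\operatorname{dist}(X_\tau\mathcal A,K)\ge\delta$ for some $\delta>0$ and all $\tau$ close to one. Since $C\lambda\in\mathcal A$, Lemma 1 gives
$$M(\tau,X_\tau,g)\ge\delta/\sqrt{1-\tau}-\|g\|.$$
Hence $V(\tau,X_\tau)\to1$ on this event. Fatou's lemma gives $\Pr(G\mathcal A\cap K=\emptyset)\le V(0,0)$. Letting $\eta\to0$ and then $k\to\infty$ proves (10) with "$\le\zeta$" in place of "$<\zeta$".

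Now apply this weaker bound to the closed $\delta$-neighborhood $K_\delta$ of $K$. Since $K$ is nonempty, closed and contained in a half-space, $\gamma(K)<\gamma(K_\delta)<1$. It follows that
$$\Pr(G\mathcal A\cap K_\delta=\emptyset)\le\Pr\Big(\max_{a\in\mathcal A}g^\top a<\zeta\Big).$$
As $\delta\downarrow0$, the events on the left increase to $\{G\mathcal A\cap K=\emptyset\}$. This proves (10).

For a half-space, rotate so that $K=\{w:w_1\ge\zeta\}$ and take $g$ to be the first row of $G$. The two events then coincide. ∎

### 3.2 Certifying the chance constraint

The ellipsoid defined by the sample moments is a set of affine combinations of the samples. This puts the face test within the scope of Theorem 1.

**Theorem 2.** *Let $0\le\kappa\le\kappa_*$. For every $F$ and every Gaussian law $P$ on $\mathbb R^F$ with $p(P)\ge\alpha$,*
$$\Pr\big(\bar y>\kappa s(y)\text{ for some nonnegative combination }y\text{ of }y_1,\dots,y_F\big)\le Q(\kappa,z).$$
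*In particular, $\mathrm{FA}_F(\phi_\kappa)\le Q(\kappa,z)$.*

**Proof.** Write $Y=\mu+\Gamma\xi$ with $\xi\sim\mathcal N(0,I_F)$. Represent the samples as $\mu+\Gamma G_1,\dots,\mu+\Gamma G_m$, where the $G_l$ are the columns of a standard Gaussian matrix $G$. The set $K=\{w:\mu+\Gamma w\le0\}$ is closed and convex, and $\gamma(K)=p(P)$. Let
$$\mathcal A=\Big\{\frac{\mathbf 1}{m}+v:\ \mathbf 1^\top v=0,\ \|v\|\le\frac{\kappa}{\sqrt{m-1}}\Big\}.$$
Its elements satisfy $\|a\|^2\le1/m+\kappa^2/(m-1)$, which is at most one because $\kappa\le\kappa_*$. For every $y\in\mathbb R^m$,
$$\min_{a\in\mathcal A}a^\top y=\bar y-\kappa s(y),\qquad\max_{a\in\mathcal A}a^\top y=\bar y+\kappa s(y). \tag{11}$$

Suppose that a nonnegative combination $y$ has $\bar y>\kappa s(y)$. For every $a\in\mathcal A$ we then have $a^\top y>0$, so $a^\top y_i>0$ for some $i$. Since $\mathbf 1^\top a=1$, we have $a^\top y_i=(\mu+\Gamma Ga)_i$. Hence $G\mathcal A\cap K=\emptyset$.

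If $p(P)=1$, then $K=\mathbb R^F$ and this cannot occur. Otherwise $\gamma(K)=\Psi(-\zeta)$ with $\zeta\le z$. Theorem 1 and (11) bound the probability by
$$\Pr\big(\bar g+\kappa s(g)<z\big)=Q(\kappa,z),$$
where the equality follows by substituting $y=z\mathbf 1-g$. ∎

The theorem does not require $m>n_x$ or an invertible sample covariance. It also allows the separating hyperplane to be optimized over combinations of faces, which is useful near a corner.

**Remark 1.** Marginal normality is not sufficient. Fix $\zeta<z$. Let the variables $Y_i\sim\mathcal N(\zeta,1)$ share a common sign and be independent given that sign. The collision probability is $\Psi(-\zeta)>\alpha$. With probability $\Psi(\zeta)^m$, all sampled signs are positive. The $y_i$ are then i.i.d. with positive density on the positive orthant, so $\phi_\kappa$ accepts with probability tending to one as $F\to\infty$. For every $\kappa$, the worst-case error is thus at least $(1-\alpha)^m$, the error of distribution-free validation.

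## 4 Lower Bounds

The restriction $\kappa\le\kappa_*$ entered only through the condition $\|a\|\le1$. We now show that it reflects a limit on all certificates.

### 4.1 An error floor

We construct an unsafe obstacle whose faces are perturbations of one latent face. The perturbations barely reduce the collision probability. However, with probability close to $\beta_*$, their samples conceal whether an extremely safe face is present.

**Theorem 3.** *For every $m\ge2$ and $0<\alpha'<\alpha<\frac12$,*
$$\liminf_{F\to\infty}\ \inf_\phi\big(\mathrm{FA}_F(\phi)+\mathrm{FR}_F(\phi)\big)\ge\beta_*.$$
*The bound is sharp as $\alpha'\to0$. For every $F$, the errors of $\phi_{\kappa_*}$ sum to at most $\beta_*+1-Q(\kappa_*,z')$, which tends to $\beta_*$.*

**Proof.** Sharpness follows from Theorem 2 and (3). For the lower bound, fix $\zeta<z$, $\sigma>0$ and $\delta>0$, and put $r=\sqrt{2\ln F}$.

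*Step 1: the instances.* Let $Y_0\sim\mathcal N(\zeta,1)$ and $\xi_1,\dots,\xi_F\sim\mathcal N(0,1)$ be independent. For $c\in(0,\infty)^F$, let $P_c$ be the law of
$$Y_i=Y_0+c_i(\xi_i/r-1),\qquad i=1,\dots,F.$$
A collision occurs if $Y_0\le0$ and all $\xi_i\le r$. Since $\Psi(-r)\le e^{-r^2/2}/r$,
$$p(P_c)\ge\Psi(-\zeta)\big(1-F\Psi(-r)\big)\ge\Psi(-\zeta)(1-1/r).$$
For large $F$, therefore, $P_c\in\mathcal U_F$ for all $c$.

Let $P_{c,l}$ be obtained by replacing $Y_l$ with an independent $\mathcal N(\sigma z',\sigma^2)$ variable. Then $P_{c,l}\in\mathcal S_F$.

Draw the $c_i$ independently from the unit exponential distribution, and draw $l$ uniformly from $\{1,\dots,F\}$. This gives a null and an alternative mixture for the data. Worst-case errors are at least the errors under these mixtures.

*Step 2: the conditional densities.* Condition on the vector $y_0\in\mathbb R^m$ of samples of $Y_0$, which has the same law in both mixtures. Under the null, $y_1,\dots,y_F$ are i.i.d. with a positive density $h$ given by
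$$F\,h(w)=\int_0^\infty e^{-c}\Big(\frac{r}{c\sqrt{2\pi}}\Big)^mF^{\,1-\|y_0-w-c\mathbf 1\|^2/c^2}\,dc. \tag{12}$$
Under the alternative, one uniformly chosen $y_l$ has instead the density $f$ of $\mathcal N(\sigma z'\mathbf 1,\sigma^2I_m)$.

Put $v=y_0-w$ and suppose that $\bar v>\kappa_*s(v)$. At $c=m\bar v/(m-1)>0$,
$$\|v-c\mathbf 1\|^2-c^2=(m-1)s(v)^2-\frac{m\bar v^2}{m-1}<0.$$
The exponent of $F$ in (12) is then bounded below by a positive constant on an interval of values of $c$. Hence
$$\bar v>\kappa_*s(v)\quad\Longrightarrow\quad F\,h(w)\to\infty\text{ as }F\to\infty. \tag{13}$$

*Step 3: indistinguishability.* The conditional likelihood ratio is
$$\Lambda=\frac1F\sum_{i=1}^F\frac{f(y_i)}{h(y_i)}.$$
Let $U_F=\{w:f(w)\le\delta Fh(w)\}$, and let $\Lambda'\le\Lambda$ retain only the terms with $y_i\in U_F$. Under the conditional null,
$$\mathbb E\Lambda'=\int_{U_F}f=:\pi_F(y_0),\qquad\operatorname{Var}\Lambda'\le\frac1F\int_{U_F}\frac{f^2}{h}\le\delta.$$
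The conditional total variation distance is therefore
$$\mathbb E(1-\Lambda)_+\le\mathbb E|1-\Lambda'|\le1-\pi_F(y_0)+\sqrt\delta.$$
The two errors of any test sum to at least one minus this distance. Averaging over $y_0$ gives, for every $\phi$,
$$\mathrm{FA}_F(\phi)+\mathrm{FR}_F(\phi)\ge\mathbb E\,\pi_F(y_0)-\sqrt\delta.$$

If $w\sim f$ is independent of $y_0$, then $v\sim\mathcal N((\zeta-\sigma z')\mathbf 1,(1+\sigma^2)I_m)$. By (13) and Fatou's lemma,
$$\liminf_{F\to\infty}\mathbb E\,\pi_F(y_0)\ge\Pr\big(\bar v>\kappa_*s(v)\big)=Q\Big(\kappa_*,\frac{\zeta-\sigma z'}{\sqrt{1+\sigma^2}}\Big).$$
Letting $\delta\to0$, $\sigma\to0$ and $\zeta\uparrow z$ completes the proof. ∎

### 4.2 The optimal margin

The upper and lower bounds together determine the worst-case error of every face test.

**Corollary 1.** *For every $\kappa\ge0$,*
$$\sup_{F\ge1}\mathrm{FA}_F(\phi_\kappa)=Q\big(\min\{\kappa,\kappa_*\},z\big).$$

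**Proof.** The upper bound follows from Theorem 2, since $\phi_\kappa$ decreases with $\kappa$. A single face with law $\mathcal N(\zeta,1)$ and $\zeta\uparrow z$ gives the lower bound $Q(\kappa,z)$. Theorem 3 and (3) give the lower bound $\beta_*-1+Q(\kappa,z')$, which tends to $\beta_*$ as $\alpha'\to0$. ∎

In particular, Theorem 1 becomes false if the unit ball is replaced by any larger ball.

We next optimize over all certificates. For $\beta\in(0,\frac12)$, let
$$\rho_F=\inf\{\mathrm{FR}_F(\phi):\ \mathrm{FA}_F(\phi)\le\beta\}.$$

**Theorem 4.** *Let $m\ge2$, $0<\alpha'<\alpha<\frac12$ and $\beta\in(0,\frac12)$.*

*(a) If $\beta\ge\beta_*$, then $\rho_F=1-Q(\kappa_\beta,z')$ for every $F\ge1$. The face test $\phi_{\kappa_\beta}$ attains this value for all $F$ and $\alpha'$ simultaneously.*

*(b) If $\beta<\beta_*$, then $\liminf_{F\to\infty}\rho_F\ge\beta_*-\beta$, however small $\alpha'$ is.*

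**Proof.** Part (b) follows from Theorem 3. In part (a) we have $\kappa_\beta\le\kappa_*$, so Theorem 2 and (3) give the upper bound.

For the lower bound, restrict to $Y_1=\dots=Y_F\sim\mathcal N(\mu,\sigma^2)$ with $\sigma>0$. By continuity of power functions, a certificate with $\mathrm{FA}_F\le\beta$ is a level-$\beta$ test of $\mu/\sigma\le z$ from $m$ scalar observations. We now use a classical result. The one-sided noncentral Student test is uniformly most powerful among scale-invariant level-$\beta$ tests of this hypothesis. By the Hunt–Stein theorem, it also maximizes the minimum power over $\mu/\sigma\ge z'$ among all level-$\beta$ tests [16, Sections 6.4 and 8.5]. That minimum power is $Q(\kappa_\beta,z')$. ∎

It remains to locate the boundary between the two cases.

**Lemma 3.** *If $m\ge z^2+3$, then $\beta_*\le e^{-(\sqrt{m-3}-z)^2/2}$. If $m\le z^2$, then $\beta_*\ge1-e^{-(z-\sqrt m)^2/2}$.*

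**Proof.** We have $\beta_*=\Pr(Z<z)$ for $Z=\bar g+\kappa_*s(g)$. By (11), $Z$ is a $1$-Lipschitz function of $g$. Such a function has variance at most one, and each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/2}$ [17, Theorems 3.20 and 5.6].

Since $\bar g$ and $s(g)$ are independent, $\mathbb EZ^2=1/m+\kappa_*^2=m-2+2/m$. As $\mathbb EZ\ge0$, we obtain $\sqrt{m-3}\le\mathbb EZ\le\sqrt m$. The tail bounds give both claims. ∎

**Remark 2.** Case (a) applies whenever
$$m\ge3+\big(z+\sqrt{2\ln(1/\beta)}\big)^2. \tag{14}$$
Suppose that $\alpha\to0$ and $m/\ln(1/\alpha)\to c$. Since $z^2\sim2\ln(1/\alpha)$, we have $\beta_*\to0$ if $c>2$ and $\beta_*\to1$ if $c<2$. Below this threshold, with the number of faces unrestricted, no certificate is asymptotically better than guessing. For fixed $F$, in contrast, (3) shows that two samples make both errors arbitrarily small once $\alpha'$ is small enough.

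## 5 Planning Implementation

### 5.1 Planners with face-independent guarantees

Say that a trajectory *passes* if (2) holds at $x_t$ with $\kappa=\kappa_\beta$ for every $(t,j)$. Suppose that candidate trajectories are available independently of the samples, for example from a maneuver library or from earlier data. They can be tested in a fixed order, as in [18].

**Algorithm 1 (ordered certification).**

1. Order the candidates $\mathbf x^{(1)},\dots,\mathbf x^{(L)}$ without using the samples, typically from cautious to aggressive.
2. Test them in this order, and stop at the first that does not pass.
3. Return the cheapest candidate that has passed, or report that there is none.

**Theorem 5.** *Let Assumption 1 hold, and let $\beta_*\le\beta<\frac12$.*

*(a) For candidates independent of the samples, Algorithm 1 returns an unsafe trajectory with probability at most $\beta$.*

*(b) For $L$ such candidates, the probability that some unsafe candidate passes is at most $L\beta$.*

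*(c) Suppose that all normals are deterministic unit vectors, and that all admissible states lie in $L$ fixed balls of radius $\varrho$. Add $2\varrho$ to the right-hand side of (2), with $\kappa=\kappa_\beta$. With probability at least $1-LNN_o\beta$, every admissible trajectory satisfying these constraints is safe, including one optimized on the samples.*

**Proof.** Condition on the candidates. An unsafe candidate has a pair $(t,j)$ with $\Pr(x_t\in\mathcal O_j^t)>\alpha$, and this pair does not depend on the samples. By Theorem 2, the candidate passes with probability at most $\beta$. A union bound gives (b). Algorithm 1 can return an unsafe candidate only if the first unsafe candidate in the list passes, which gives (a).

For (c), consider each center $v$ and each $(t,j)$, and apply Theorem 2 to $Y_i=(d^t_{ij})^\top\tilde v-\varrho$. With probability at least $1-LNN_o\beta$, each of these vectors that is accepted satisfies $\Pr(Y\le0)\le\alpha$.

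If $\|x-v\|\le\varrho$, then $(d^t_{ij})^\top\tilde x-Y_i$ is a deterministic number in $[0,2\varrho]$. Thus the tightened constraint at $x$ implies acceptance of $Y$, and a collision at $x$ implies $Y\le0$. Boole's inequality gives (1). ∎

**Remark 3.** The constraint of [1, Section 3.2] requires that some face satisfy
$$\hat\mu_i^\top\tilde x\ge z\sqrt{1+r_2}\,\|\hat\Sigma_i^{1/2}\tilde x\|+c_1\|\hat\Sigma_i^{1/2}\|\,\|\tilde x\|. \tag{15}$$
Here $r_2$ and $c_1$ are chi-squared and Hotelling constants that depend only on $m$, $\beta$ and $n_x$. Its effective margin is at least $z\sqrt{1+r_2}+c_1$.

Take $\alpha=0.005$, $m=1259$ and $n_x=2$, as in the first case study of [1], and let $\beta=10^{-3}$. Standard quantile approximations give about $2.87$ for this margin, compared with $\kappa_\beta\approx2.77$ and the known-moment value $z\approx2.58$. At these levels, (14) holds from $m=43$, whereas $(1-\alpha)^m\le\beta$ requires $m\ge1379$.

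### 5.2 A counterexample for optimized trajectories

Theorem 2 allows the samples to select the face. It does not allow them to select the state. Consider the program of [1], which minimizes a convex cost subject to the disjunction of (15) over the faces. For $N=N_o=1$, its stated failure probability is at most $2\beta$.

**Proposition 1.** *Fix $\epsilon,\beta\in(0,\frac12)$, $m\ge4$ and $\delta>0$. There is a feasible planar instance with $N=N_o=1$ and independent nondegenerate Gaussian faces such that, with probability at least $1-\delta$, this program has a minimizer and all its minimizers violate (1).*

**Proof.** Let $x_1=u_0\in\mathbb R^2$ with $\|u_0\|\le2$, and minimize $\|u_0\|^2$. Let $\nu_1,\dots,\nu_F$ be equally spaced unit vectors, with $F\ge3$. Take independent faces
$$d_i\sim\mathcal N\big([\nu_i^\top,-1]^\top,\sigma^2I_3\big).$$

Consider (15) for face $i$ at $x=\nu_i$. Its left-hand side has law $\mathcal N(0,2\sigma^2/m)$ and is independent of its right-hand side, which is finite. The constraint therefore holds with some probability $\pi>0$. By scaling and rotation invariance, $\pi$ does not depend on $\sigma$, $i$ or $F$.

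Choose $F$ so that $(1-\pi)^F\le\delta$. With probability at least $1-\delta$, some $\nu_i$ is feasible. The feasible set is compact, so minimizers then exist, and they all lie in the closed unit disc.

Let $\|x\|\le1$, and let $i$ maximize $\nu_i^\top x$. The clearance of face $i$ has nonpositive mean. Every other clearance has mean at most $\cos(\pi_0/F)-1$, where $\pi_0=\arccos(-1)$, and standard deviation at most $\sqrt2\,\sigma$. By independence,
$$\Pr(x\in\mathcal O)\ge\frac12\,\Psi\Big(\frac{1-\cos(\pi_0/F)}{\sqrt2\,\sigma}\Big)^{F-1}.$$
For small $\sigma$, this exceeds $\epsilon$ throughout the disc. The state $2\nu_1$ has collision probability at most $\Psi(-1/(\sqrt5\,\sigma))$, so the true problem is feasible for small $\sigma$. ∎

**Remark 4.** The same polygon shows that the factor $L$ in Theorem 5(b) is needed. Use $L\ge3$ deterministic normals $\nu_i$, independent offsets $\mathcal N(-1+\sigma\zeta,\sigma^2)$ with $\zeta<z$, and the candidates $\nu_1,\dots,\nu_L$. For small $\sigma$, all candidates are unsafe. Some candidate passes with probability at least $1-(1-Q(\kappa_\beta,\zeta))^L$, which tends to $1-(1-\beta)^L$ as $\zeta\uparrow z$.

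## 6 Conclusion

For a given state and a jointly Gaussian polyhedron, we determined how far the moment-based margin can be reduced. When $\beta\ge\beta_*$, the scalar tolerance factor is valid for any number of faces, and no certificate has a smaller worst-case rejection probability. When $\beta<\beta_*$, no finite margin is valid uniformly in the number of faces, and all certificates are subject to an error floor. We did not determine the full trade-off between the two errors in this second regime, and we make no optimality claim for the uniform risk allocation. Selecting the state from the same samples has a separate cost, which a guarantee for optimized trajectories must include.

## References

[1] V. Lefkopoulos, M. Kamgarpour. Trajectory planning under environmental uncertainty with finite-sample safety guarantees. *Automatica* 131, 2021.

[2] L. Blackmore, M. Ono, B. C. Williams. Chance-constrained optimal path planning with obstacles. *IEEE Trans. Robotics* 27, 2011.

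[3] B. Axelrod, L. P. Kaelbling, T. Lozano-Pérez. Provably safe robot navigation with obstacle uncertainty. arXiv:1705.10907.

[4] K. Ren, C. Chen, H. Sung, H. Ahn, I. Mitchell, M. Kamgarpour. Recursively feasible chance-constrained model predictive control under Gaussian mixture model uncertainty. arXiv:2401.03799.

[5] V. Chernozhukov, D. Chetverikov, K. Kato. Inference on causal and structural parameters using many moment inequalities. *Rev. Econ. Stud.* 86, 2019.

[6] L. J. Hong, Z. Huang, H. Lam. Learning-based robust optimization: procedures and statistical guarantees. *Management Science* 67, 2021.

[7] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70, 1985.

[8] J. Neeman. A multidimensional version of noise stability. *Electron. Commun. Probab.* 19, 2014.

[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

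[10] C. Thrampoulidis, S. Oymak, B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

[11] M. Chen, J. Sun. Alexandrov–Fenchel type inequalities in the sphere. arXiv:2101.09419.

[12] C. Borell. The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* 337, 2003.

[13] E. Mossel, J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17, 2015.

[14] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.

[15] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[16] E. L. Lehmann, J. P. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[18] A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, L. Lei. Learn then test: calibrating predictive algorithms to achieve risk control. arXiv preprint, 2021.
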